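\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sym}{\mathcal{S}}

\title{The Cost of Converting a Sparse Semidefinite Program to Block-Diagonal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much is lost when a sparse semidefinite program is rewritten with dense blocks instead of being solved with partial matrices. We allow every exact reformulation, with arbitrary auxiliary variables and linear equations. If the Cholesky factor has $N$ nonzeros, then blocks with $O(N^{5/4})$ entries in total always suffice. Conversely, $\Omega(N^{5/4})$ entries can be necessary, even for the feasible set of the MAX-CUT relaxation on a graph of bounded average degree. For factorization work in place of storage, the exact exponent is $11/9$. The lower bounds are unconditional. They follow from an exact formula, which says that on a chordal pattern the cheapest reformulation is obtained by merging cliques. We also give a linear-time merging rule that loses only a constant factor, under every elimination ordering, for planar graphs, graphs of bounded degree, and all graphs that exclude a fixed subdivision. For these graphs the same rule evaluates the determinant of the positive definite completion in time proportional to one Cholesky factorization.
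\end{abstract}

\section{Introduction}

Write $\Sym^n$ for the real symmetric matrices of order $n$ and $\Sym^n_+$ for the positive semidefinite ones. Consider the semidefinite program (SDP)
\begin{equation}
\label{sdp}
\begin{array}{ll}
\min_{X} & C \bullet X \\
\mbox{subject to:} & A_i \bullet X = a_i, \quad i=1,\ldots,m, \\
 & X \in \Sym^n_+ ,
\end{array}
\end{equation}
where $C\bullet X=\mathrm{tr}(CX)$. Let $G$ be the graph of the off-diagonal positions in which some data matrix is nonzero. An ordering of $G$ determines a Cholesky factor, whose pattern is a chordal graph $F \supseteq G$ and whose columns have $s_1,\ldots,s_n$ nonzeros. Storing the factor takes $\sum s_v$ numbers, and computing it takes $O(\sum s_v^2)$ operations.

There are two established ways to use this structure, both going back to Fukuda et al.\ \cite{fukuda}. One replaces $X$ by a partial matrix specified on $F$. Srijuntongsiri and Vavasis \cite{sv} built a fully sparse interior-point method in this way, as did Andersen, Dahl and Vandenberghe \cite{adv10}. The other converts (\ref{sdp}) into an SDP with dense diagonal blocks, of orders $b_1,\ldots,b_l$ say, which a standard solver accepts. The blocks have $\sum b_j^2$ entries and take $O(\sum b_j^3)$ operations to factor.

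Srijuntongsiri and Vavasis compare the sum of the cubes of the clique sizes with $\sum s_v^2$ \cite[Section 6.1]{sv}. They find that the two have the same order when the matrix is block diagonal, and that they can differ greatly for banded matrices. But every SDP can be made block diagonal in infinitely many ways, and the blocks need not be cliques, or submatrices of $X$ at all. This paper asks whether some conversion always matches the Cholesky cost, and if not, how close the best one comes.

Earlier work leaves a wide gap. Taking one block for each maximal clique gives the upper bounds $O((\sum s_v)^{3/2})$ for storage and $O((\sum s_v^2)^{4/3})$ for work. Merging cliques often helps in practice \cite{nakata, sun, garstka}, as does the amalgamation of supernodes in sparse factorization \cite{ashcraft, schafer}. The guarantees that we know for conversion on general patterns are stated in terms of $n$ and the largest clique \cite{zhanglavaei, zhang}. In the other direction, Fawzi \cite{fawzi19} showed that $\Sym^3_+$ cannot be expressed with blocks of order two. Averkov \cite{averkov} showed that $\Sym^k_+$ always needs a block of order at least $k$, and Saunderson \cite{saunderson} extended the obstruction to other cones. These results bound the largest block, and they are consistent with a conversion that loses nothing.

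We close this gap. The worst-case exponents are exactly $5/4$ for storage and $11/9$ for work. The lower bounds rest on an exact formula for the cost of the best conversion on any chordal pattern. We then show that the loss is only a constant factor, for every ordering, when $G$ is planar, has bounded degree, or more generally excludes a fixed subdivision.

The last result also bears on the partial matrix approach. It is suggested in \cite{sv} that Cholesky updating does not evaluate the primal barrier in Cholesky time on planar graphs. Andersen et al.\ \cite{adv13} found updating fast in experiments but gave no general bound. We prove that it attains Cholesky time on all the graphs just listed.

Sections \ref{sec_prelim} and \ref{sec_sparse} give the background on block formulations and sparse matrices. The exact formula is in Section \ref{sec_exact} and the worst-case exponents are in Section \ref{sec_worst}. Section \ref{sec_merge} describes the merging rule, and Section \ref{sec_time} applies it to the primal barrier.

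\section{Preliminaries on block formulations}
\label{sec_prelim}

A \emph{block formulation} of a convex set $\Q$ is a representation
\begin{equation}
\label{lift}
\Q=\pi\left(\mathcal{L}\cap(\Sym^{b_1}_+\times\cdots\times\Sym^{b_l}_+)\right),
\end{equation}
where $\mathcal{L}$ is an affine subspace and $\pi$ is an affine map. This is a cone lift in the sense of Gouveia, Parrilo and Thomas \cite{gpt}. When $\Q$ contains no line, as is the case for all our sets, (\ref{lift}) includes every description by linear matrix inequalities with auxiliary variables.

Fix a real number $p\ge2$. Let $\kappa_p(\Q)$ be the least value of $\sum_j b_j^p$ over all block formulations of $\Q$. Thus $\kappa_2$ measures storage and $\kappa_3$ measures factorization work. The equations defining $\mathcal{L}$ are free of charge. Constants in asymptotic notation depend only on $p$.

A formulation of $\Q$ gives one with the same blocks for any affine image of an affine section of $\Q$. We also use two standard facts.

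\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Suppose that $\mathcal{L}$ contains a point whose blocks are all positive definite, and that an affine function $\ell$ has minimum $0$ on $\Q$. By strong duality, there are $Z_j\in\Sym^{b_j}_+$ with $\ell(\pi(Y))=\sum_j Z_j\bullet Y_j$ for all $Y\in\mathcal{L}$ \cite{bental}.
\item A semialgebraic map on an open ball is continuously differentiable on a dense open subset \cite[Chapter 7]{dries}.
\end{enumerate}

\section{Sparse matrices and chordal graphs}
\label{sec_sparse}

\subsection{Elimination trees}

Throughout, $G$ is a connected graph on $\{1,\ldots,n\}$ with $n\ge2$, and $F$ is the filled graph obtained by eliminating the vertices in this order. Every chordal graph is its own filled graph for a suitable ordering. Let $J_v$ consist of $v$ and its higher-numbered neighbors in $F$, and put
\[
s_v=|J_v|,\qquad k=\max_v s_v,\qquad T_p=\sum_v s_v^{p-1}.
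\]
So $T_2$ counts the nonzeros of the Cholesky factor, and $T_3$ is proportional to its operation count. Each $J_v$ is a clique of $F$, and each clique lies in some $J_v$. Consequently,
\begin{equation}
\label{ith}
\mbox{the $i$th largest element $u$ of $J_v$ has } s_u\ge i .
\end{equation}
In particular $T_p\ge\sum_{i\le k}i^{p-1}\ge k^p/p$.

The \emph{elimination tree} has root $n$, and the parent of $v<n$ is the least element of $J_v\setminus\{v\}$. Let $D_v$ be the set of descendants of $v$, including $v$. We use the following properties \cite{liu}.
\begin{itemize}
\item If $w$ is the parent of $v$, then $J_v\setminus\{v\}\subseteq J_w$.
\item The set $D_v$ is connected in $G$. Its neighborhood in $G$ is $J_v\setminus\{v\}$, which consists of proper ancestors of $v$.
\end{itemize}
By the first property, if $P$ is a connected set of tree vertices with top vertex $t$, then
\begin{equation}
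\label{union}
J_v\subseteq P\cup J_t\quad\mbox{for all } v\in P .
\end{equation}

\subsection{Partial matrices}

A \emph{partial matrix} $\bar X$ on a graph has its entries specified on the diagonal and on the edges. Let $\K(G)$ be the cone of partial matrices on $G$ that have a positive semidefinite completion. Problem (\ref{sdp}) is a linear problem over $\K(G)$, and also over $\K(F)$, which has dimension $T_2$ and projects onto $\K(G)$. Let $\E(G)$ be the section of $\K(G)$ with unit diagonal. It is the feasible set of the MAX-CUT relaxation \cite{goemans}, restricted to the entries that occur in the objective.

\begin{thm}[Grone et al.\ \cite{grone}]
\label{grone}
For a chordal graph $F$, a partial matrix $\bar X$ lies in $\K(F)$ if and only if $\bar X_{CC}$ is positive semidefinite for every maximal clique $C$.
\end{thm}

\section{The cheapest block formulation}
\label{sec_exact}

A \emph{cover} of $F$ is a family $\mathcal{B}$ of vertex sets such that each maximal clique lies in some member. Its \emph{cost} is $\sum_{B\in\mathcal{B}}|B|^p$. Let $\gamma_p(F)$ be the least cost of a cover.

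A cover gives a block formulation of $\K(F)$. Take one block for each $B\in\mathcal{B}$, with rows and columns indexed by $B$. Require the blocks to agree on the diagonal and on the edges of $F$, and let $\pi$ read off these entries. Theorem \ref{grone} shows that the image is $\K(F)$. We now prove that no other construction is cheaper.

\subsection{Assigning cliques to blocks}

Call a convex subset of $\K(F)$ a \emph{truncation} if it contains every element of $\K(F)$ that is sufficiently close to $0$. The cone is a truncation of itself. The use of semialgebraic square roots in the next proof comes from Fawzi \cite{fawzi21} and Scheiderer \cite{scheiderer}. Differentiating them at a single point lets us count how many cliques can share a block.

\begin{prop}
\label{assign}
Let a truncation $\Q$ of $\K(F)$ have a block formulation with orders $b_1,\ldots,b_l$. The maximal cliques of $F$ can be assigned to the blocks so that the following holds for every $j$. If $B_1,\ldots,B_r$ are the vertex sets of the connected components of the union of the cliques assigned to block $j$, then
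\begin{equation}
\label{capacity}
\sum_{i=1}^r(|B_i|-1)\le b_j-1 .
\end{equation}
\end{prop}

\begin{proof}
By averaging, some feasible point has maximum rank in every block. The ranges of its blocks contain the corresponding ranges of all feasible points. Restrict each block to this range, and drop the blocks that vanish. No order increases, and we may now apply fact (i).

Let $x\in\mathbb{R}^n$ be supported on a clique. The function $\bar X\mapsto\sum_{a,b}x_ax_b\bar X_{ab}$ involves only specified entries, and its minimum on $\Q$ is $0$. Let $Z_j(x)$ be the matrices given by (i), and put $R_j(x)=Z_j(x)^{1/2}$.

For $w$ in a small open ball $\Omega$ about the origin, the entries of $ww^T$ on $F$ form an element of $\Q$. Let $Y(w)$ be the feasible point of least Euclidean norm that $\pi$ maps to this element, and put $M_j(w)=Y_j(w)^{1/2}$. These maps are semialgebraic, and in the Frobenius norm
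\begin{equation}
\label{factor}
(x^Tw)^2=\sum_j\|R_j(x)M_j(w)\|^2\qquad(w\in\Omega).
\end{equation}
By (ii), we can fix $u\in\Omega$, with no zero coordinate, at which every $M_j$ is differentiable. Write $M_j'[h]$ for the derivative at $u$ in the direction $h$.

Suppose now that $x\ne0$ and $x^Tu=0$. Taking $w=u$ in (\ref{factor}) gives $R_j(x)M_j(u)=0$ for all $j$. Taking $w=u+th$, dividing by $t^2$ and letting $t\to0$ then gives
\[
(x^Th)^2=\sum_j\|R_j(x)M_j'[h]\|^2\qquad(h\in\mathbb{R}^n).
\]
Thus, for each row $z^T$ of each $R_j(x)$, the linear map $h\mapsto z^TM_j'[h]$ vanishes whenever $x^Th=0$. Not all of these maps are zero. Hence there are an index $j$ and vectors $z$ and $g\neq0$ such that
\begin{equation}
\label{capture}
z^TM_j(u)=0,\qquad z^TM_j'[h]=(x^Th)\,g^T\quad\mbox{for all } h .
\end{equation}
We say that block $j$ \emph{captures} $x$. Let $W_j$ be the span of all the vectors captured by block $j$, from all cliques.

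We claim that $\dim W_j\le b_j-1$. If $M_j(u)=0$, then both $M_j'[h]$ and $M_j'[-h]$ are positive semidefinite. So $M_j'=0$ and nothing is captured. Otherwise the null space of $M_j(u)$ has dimension at most $b_j-1$. Let $x_1,\ldots,x_d$ be independent captured vectors, with $z_i$ and $g_i$ as in (\ref{capture}). A relation $\sum_i c_iz_i=0$ implies $\sum_i c_i(x_i^Th)g_i=0$ for all $h$. Choosing $h$ orthogonal to all but one of the $x_i$, and not to that one, shows that each $c_i$ is zero. So the $z_i$ are independent null vectors of $M_j(u)$, which proves the claim.

For a maximal clique $C$, consider the subspace of vectors supported on $C$ and orthogonal to $u$. It lies in $\bigcup_jW_j$. A real vector space is not a finite union of proper subspaces, so it lies in a single $W_j$. Assign $C$ to that block. Then $W_j$ contains $e_a/u_a-e_b/u_b$ whenever $a$ and $b$ belong to a common clique assigned to $j$. These vectors span a space of dimension $\sum_i(|B_i|-1)$, and (\ref{capacity}) follows.
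\end{proof}

When $F$ is complete, this recovers the theorem of Averkov quoted in the introduction.

\subsection{The exact cost}

\begin{thm}
\label{exact}
For every connected chordal graph $F$ on at least two vertices and every $p\ge2$,
\[
\kappa_p(\K(F))=\gamma_p(F)\ge T_p .
\]
Every truncation $\Q$ of $\K(F)$ satisfies $\kappa_p(\Q)\ge\gamma_p(F)$.
\end{thm}

\begin{proof}
We have already seen that $\kappa_p(\K(F))\le\gamma_p(F)$. Given a formulation of a truncation, the sets $B_i$ of Proposition \ref{assign}, taken over all blocks, form a cover. Each has at least two vertices. For $c,d\ge2$,
\[
(c^p+d^p)^{1/p}\le(c^2+d^2)^{1/2}\le c+d-1,
\]
where the last inequality is equivalent to $2(c-1)(d-1)\ge1$. By induction and (\ref{capacity}), the sets belonging to block $j$ satisfy $\sum_i|B_i|^p\le b_j^p$. Hence $\gamma_p(F)\le\sum_jb_j^p$.

Finally, given a cover, charge each vertex $v$ to a member $B\supseteq J_v$. At most $|B|$ vertices are charged to $B$, and each has $s_v\le|B|$. So the cost is at least $T_p$.
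\end{proof}

\subsection{Banded matrices}

Let $F$ have bandwidth $w<n$, so that its maximal cliques are the $n-w$ intervals of $w+1$ consecutive vertices. A set of $b>w$ vertices contains at most $b-w$ of these intervals, because none can begin at one of its $w$ largest elements. The ratio $b^p/(b-w)$ is least at $b=pw/(p-1)$. Therefore
\[
\kappa_2(\K(F))\ge4w(n-w),\qquad \kappa_3(\K(F))\ge\tfrac{27}{4}w^2(n-w).
\]
When $w$ is even and divides $n$, both bounds are equalities. They are attained by intervals of $2w$ and $3w/2$ vertices respectively, with consecutive intervals sharing $w$ vertices.

\section{The cost in the worst case}
\label{sec_worst}

Put
\[
\theta_p=1+\frac{p-1}{p^2},\qquad\mbox{so that}\qquad\theta_2=\frac54,\quad\theta_3=\frac{11}{9}.
\]

\subsection{Upper bound}

The idea is to leave the short columns alone. The long columns are few, so we can afford to merge them into blocks of order at most $2k$.

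\begin{thm}
\label{upper}
For every graph and every ordering,
\[
\kappa_p(\K(F))\le5\cdot2^p\,k^{1-1/p}\,T_p=O(T_p^{\theta_p}).
\]
The same bound holds for $\K(G)$ and $\E(G)$.
\end{thm}

\begin{proof}
Let $\sigma=k^{1-1/p}$. Call $v$ \emph{long} if $s_v>\sigma$, and \emph{short} otherwise. For each short $v$, put $J_v$ in the cover. These sets cost at most $\sigma T_p$.

Let $Q$ be a connected component of the long vertices in the elimination tree, with top vertex $t$. The root is short, so $t$ has a short parent, and $|J_t\setminus\{t\}|\le\sigma$. If $|Q|<k$, put $Q\cup J_t$ in the cover. By (\ref{union}) it contains $J_v$ for all $v\in Q$, and its cost is at most
\[
(|Q|+\sigma)^p\le2^p\left(|Q|k^{p-1}+\sigma s_t^{p-1}\right).
\]

If $|Q|\ge k$, take a depth-first walk of $Q$, which has $2|Q|-1$ terms. Cut it into at most $3|Q|/k$ runs of at most $k$ consecutive terms. Each run is connected in the tree. By (\ref{union}), the sets $J_v$ of its vertices lie in one set of size at most $2k$, which we put in the cover. These sets cost at most $3\cdot2^p|Q|k^{p-1}$.

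There are at most $T_p/\sigma^{p-1}$ long vertices, and $(k/\sigma)^{p-1}=\sigma$. So the whole cover costs at most $(1+2^p+3\cdot2^p)\sigma T_p$. The second estimate follows from $k^p\le pT_p$. The sets $\K(G)$ and $\E(G)$ are images of sections of $\K(F)$.
\end{proof}

\subsection{Lower bound}

We need many cliques that lie almost entirely inside one large clique and overlap each other very little. Graphs of polynomials provide them, as in the designs of Nisan and Wigderson \cite{nisan}.

Let $q$ be a prime, $d=\lceil2p-2\rceil$ and $r=\lceil q^{p-2}\rceil$. Start with a clique on $U=\mathbb{F}_q^2\times\{1,\ldots,r\}$. Choose $\lceil q^{2p-1}\rceil$ distinct polynomials over $\mathbb{F}_q$ of degree at most $d$. For each such polynomial $f$, add a vertex $f$ adjacent exactly to
\[
U_f=\{(x,f(x),i):x\in\mathbb{F}_q,\ 1\le i\le r\}.
\]
Call the resulting graph $F_q$. Eliminating the vertices $f$ first produces no fill, so $F_q$ is chordal. For $p=2$ it consists of a clique on the points of the plane $\mathbb{F}_q^2$ and one further vertex for each parabola $y=ax^2+bx+c$.

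\begin{thm}
\label{lower}
The graph $F_q$ has $k=\Theta(q^p)$ and $T_p=\Theta(q^{p^2})$, while
\[
\kappa_p(\K(F_q))=\Omega(q^{p^2+p-1}).
\]
Hence both estimates in Theorem \ref{upper} are sharp up to constant factors.
\end{thm}

\begin{proof}
We have $|U|=\Theta(q^p)$ and $|U_f|=qr=\Theta(q^{p-1})$. The vertices $f$ contribute $\Theta(q^{2p-1+(p-1)^2})=\Theta(q^{p^2})$ to $T_p$, and so does the clique $U$.

Two distinct sets $U_f$ share at most $dr$ elements. If $(j-1)d\le q$, the union of $j$ of them therefore has at least $jqr-\binom j2dr\ge jqr/2$ elements. Passing to a subfamily when $j$ is larger, we see that any $j$ of them have a union of size at least $\min(j,q/d)\,qr/2$.

Let a set $B$ contain exactly $j\ge1$ of the maximal cliques $\{f\}\cup U_f$. If $j\le q/d$, then
\[
|B|^p\ge(jqr/2)^p\ge j\,2^{-p}q^{p(p-1)} .
\]
If $j>q/d$, we also use $|B|\ge j$ and obtain
\[
|B|^p\ge j\left(\frac{q^2r}{2d}\right)^{p-1}\ge j\,(2d)^{1-p}q^{p(p-1)} .
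\]
So every cover pays $\Omega(q^{p(p-1)})$ for each of at least $q^{2p-1}$ cliques. Thus $\gamma_p(F_q)=\Omega(q^{p^2+p-1})$, and Theorem \ref{exact} completes the proof.
\end{proof}

\subsection{MAX-CUT and other symmetric cones}

One might hope to do better by exploiting the linear constraints of a particular problem, or the fact that $G$ is much sparser than $F$. Neither improves the exponent.

\begin{thm}
\label{maxcut}
For every $p\ge2$ there are arbitrarily large ordered bipartite graphs $G$, of average degree less than four, such that
\[
\kappa_p(\K(G))\ge\kappa_p(\E(G))=\Omega(T_p^{\theta_p}).
\]
\end{thm}

\begin{proof}
Form $H$ from $F_q$ by replacing each vertex $a$ by two adjacent vertices $a,a'$, each joined to both copies of every neighbor of $a$. Order the two copies consecutively. Then $H$ is chordal, its maximal cliques are the doubled maximal cliques of $F_q$, and $T_p(H)\le2^pT_p(F_q)$.

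For a partial matrix $\bar Y$ on $F_q$, define $\bar X$ on $H$ by
\[
\bar X_{ab}=\bar X_{a'b'}=\delta_{ab},\qquad\bar X_{ab'}=\bar X_{a'b}=\bar Y_{ab}-\delta_{ab},
\]
whenever $a=b$ or $ab$ is an edge. On the double of a clique $C$, this is the matrix
\[
\begin{pmatrix}I&\bar Y_{CC}-I\\ \bar Y_{CC}-I&I\end{pmatrix},
\]
which is positive semidefinite exactly when the eigenvalues of $\bar Y_{CC}$ lie in $[0,2]$. By Theorem \ref{grone}, a section of $\E(H)$ is therefore affinely equivalent to a truncation of $\K(F_q)$. Theorem \ref{exact} gives $\kappa_p(\E(H))\ge\gamma_p(F_q)$.

Obtain $G$ by replacing each edge $ab$ of $H$ by a path $a,c,b$. It is bipartite and has fewer than twice as many edges as vertices. Elements of $\E(G)$ are given by inner products of unit vectors, and the equation $\bar X_{ac}=1$ says that the vectors at $a$ and $c$ coincide. Imposing these equations and reading off the entries $\bar X_{cb}$ gives $\E(H)$. So $\kappa_p(\E(G))\ge\gamma_p(F_q)=\Omega(q^{p^2+p-1})$.

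Eliminate the new vertices $c$ first, and then use the ordering of $H$. Each new vertex has $s_c=3$, and eliminating them all leaves $H$. There are at most $T_2(H)\le T_p(H)$ new vertices, so this ordering has $T_p=O(q^{p^2})$. Finally, $\E(G)$ is a section of $\K(G)$.
\end{proof}

Nor does it help to allow the other cones handled by symmetric primal-dual methods. A symmetric cone is a product of real, complex and quaternionic semidefinite cones, second-order cones, and copies of one exceptional cone \cite{faraut}. The complex and quaternionic cones of order $b$ are sections of $\Sym^{2b}_+$ and $\Sym^{4b}_+$. The exceptional cone is a section of $\Sym^{27}_+$, through its Jordan multiplication operator. A second-order cone of dimension $D$ has a formulation with $O(D)$ blocks of order two \cite{bental}. So every symmetric cone of dimension $D$ has $\kappa_2=O(D)$. For the graphs of Theorem \ref{maxcut} with $p=2$, any symmetric cone that represents $\E(G)$ must therefore have dimension $\Omega(T_2^{5/4})$.

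\section{Merging cliques for planar and other sparse graphs}
\label{sec_merge}

\subsection{A density parameter}

Let $\beta=\beta(G)$ be the least number, at least $1$, with the following property. Whenever $D_1,\ldots,D_a$ and $B$ are disjoint vertex sets, each $D_i$ is connected in $G$, and no edge joins two different $D_i$, we have
\begin{equation}
\label{beta}
\sum_{i=1}^a|N_G(D_i)\cap B|\le\beta\,(a+|B|).
\end{equation}
Here $N_G$ denotes the neighborhood in $G$. The left side counts the edges of the bipartite graph $H$ between $B$ and the contracted sets $D_i$. The parameter does not depend on the ordering.

\begin{prop}
\label{classes}
If $G$ is planar, then $\beta\le2$. If no vertex has more than $\Delta$ pairwise nonadjacent neighbors, then $\beta\le\Delta$. If $G$ contains no subdivision of the complete graph $K_t$, then $\beta\le12t^2$.
\end{prop}

\begin{proof}
In the first case, $H$ is planar and bipartite. In the second, each vertex of $B$ is adjacent to at most $\Delta$ of the $D_i$.

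For the third we follow the standard construction of subdivisions from linkages. If $\beta>12t^2$, then some $H$ has average degree greater than $24t^2$. By Mader's theorem, average degree at least $4m$ forces an $m$-connected subgraph \cite[Chapter 1]{diestel}, so $H$ has a $6t^2$-connected subgraph. In it choose $t$ vertices of $B$, and $t-1$ neighbors of each, all distinct. After the $t$ vertices are deleted, the subgraph is still $10\binom t2$-connected. Every $10m$-connected graph is $m$-linked \cite{thomas}, so the chosen neighbors can be joined in any prescribed pairs by disjoint paths. This gives a subdivision of $K_t$ in $H$ with its branch vertices in $B$. Each contracted vertex that it uses can be replaced by a path through the corresponding $D_i$, which gives a subdivision in $G$.
\end{proof}

The second case includes all graphs of maximum degree $\Delta$, and banded matrices of any bandwidth with $\Delta=2$. It also includes finite element matrices in which each node belongs to at most $\Delta$ elements.

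\subsection{The merging rule}

For each vertex with children in the elimination tree, call one child with the largest $s_v$ \emph{heavy} and the others \emph{light}. The edges to heavy children partition the tree into paths, each starting at the root or at a light vertex. This is the device of Sleator and Tarjan \cite{sleator}, with column counts in place of subtree sizes.

Fix $0<\epsilon\le1$, and cut each path into \emph{segments} from the top down. A segment starts at a vertex $t=w_1$, and the next vertex $w_i$ of the path joins it provided that
\begin{equation}
\label{rule}
s_t+i-1\le(1+\epsilon)\,s_{w_i}.
\end{equation}
The first vertex that fails this test starts a new segment. The \emph{block} of a segment $P$ is $P\cup J_t$, and its size is $c_P=s_t+|P|-1$. Given the tree and the column counts, the segments are found in $O(n)$ time.

The main step in the analysis is to show that few light vertices have long columns.

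\begin{prop}
\label{light}
For every ordering, $\sum_{v\ \mathrm{light}}s_v^p\le8p\,2^{p-1}\beta\,T_p$.
\end{prop}

\begin{proof}
For an integer $m\ge1$, let $L_m$ count the light vertices with $s_v\ge m$, and let $n_m$ count all vertices with $s_v\ge m/2$. We show that
\begin{equation}
\label{Lm}
L_m\le8\beta\,n_m/m .
\end{equation}
This is clear if $m<8\beta$ or $L_m=0$, so assume otherwise.

Consider the subtree formed by the vertices with $s_v\ge m$ and their ancestors, and let $A$ be its set of leaves. Each light vertex counted by $L_m$ lies in this subtree together with its heavy sibling. The number of leaves of a rooted tree is one plus the sum, over its other vertices, of the number of children minus one. Hence $L_m<|A|$.

No vertex of $A$ is an ancestor of another. So the sets $D_v$ for $v\in A$ are disjoint, connected in $G$, and pairwise nonadjacent. Each $v\in A$ has $s_v\ge m$. By (\ref{ith}), the neighborhood $J_v\setminus\{v\}$ of $D_v$ contains at least $(m-1)/2$ vertices $u$ with $s_u\ge m/2$. Let $B$ be the set of all these vertices $u$. They are proper ancestors of members of $A$, so $B$ is disjoint from every $D_v$ with $v\in A$. Now (\ref{beta}) gives
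\[
|A|\,(m-1)/2\le\beta\,(|A|+n_m).
\]
Since $m\ge8\beta\ge8$, we have $(m-1)/2-\beta\ge m/4$. Thus $|A|\le4\beta n_m/m$, which proves (\ref{Lm}).

Summing over $m$,
\[
\sum_{v\ \mathrm{light}}s_v^p\le p\sum_{m\ge1}m^{p-1}L_m
\le8p\beta\sum_u\sum_{m\le2s_u}m^{p-2}\le8p\,2^{p-1}\beta\,T_p. \qedhere
\]
\end{proof}

\begin{thm}
\label{merge}
For every ordering of $G$, there is a chordal graph $F'\supseteq F$, with no fill in the same ordering, whose column counts satisfy $s'_v\le(1+\epsilon)s_v$ and whose maximal cliques are among the blocks of the segments. For all $p\ge2$ simultaneously,
\begin{equation}
\label{mergecost}
\sum_Pc_P^p\le\frac{9p\,2^p}{\epsilon}\,\beta\,T_p .
\end{equation}
In particular $T_p\le\kappa_p(\K(F))\le9p\,2^p\beta\,T_p$. The factor $\beta$ is optimal up to a constant.
\end{thm}

\begin{proof}
For the $i$th vertex $w_i$ of a segment starting at $t$, put $J'_{w_i}=J_t\cup\{w_1,\ldots,w_i\}$. This set contains $J_{w_i}$ by (\ref{union}), and its least element is $w_i$. Its size is $s_t+i-1\le(1+\epsilon)s_{w_i}$. Let $F'$ join each $v$ to the other elements of $J'_v$. Each $J'_{w_i}$ is a clique of $F'$, by induction on $i$, because $J'_{w_1}=J_t$ is a clique of $F$. So the ordering produces no fill in $F'$, and every clique of $F'$ lies in a block.

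For a segment $P$ starting at $t$, a telescoping sum gives
\begin{equation}
\label{tele}
c_P^p-(s_t-1)^p\le p\sum_{v\in P}(s'_v)^{p-1}\le p\,2^{p-1}\sum_{v\in P}s_v^{p-1}.
\end{equation}
If $t$ is the root, then $s_t-1=0$. If $t$ is heavy, it failed the test (\ref{rule}) for the preceding segment $P^-$. Then $(1+\epsilon)s_t<c_{P^-}+1$, and so $s_t-1<c_{P^-}/(1+\epsilon)$. Each segment precedes at most one other on its path.

Write $\Lambda=\sum_Pc_P^p$. Summing (\ref{tele}) and using Proposition \ref{light} for the light vertices $t$, we obtain
\[
\Lambda\le p\,2^{p-1}(1+8\beta)\,T_p+\frac{\Lambda}{1+\epsilon},
\]
which implies (\ref{mergecost}). The blocks form a cover of $F$, so the bounds on $\kappa_p$ follow from Theorem \ref{exact} with $\epsilon=1$.

For optimality, take $G=F_q$. In (\ref{beta}), at most one $D_i$ meets the clique $U$, and it contributes at most $|B|$. Every other $D_i$ is a single vertex of degree $qr$. Hence $\beta\le qr=O(q^{p-1})$, whereas Theorem \ref{lower} gives $\kappa_p(\K(F_q))/T_p=\Omega(q^{p-1})$.
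\end{proof}

Thus, when $\beta$ is bounded, the rule is within a constant factor of the best of all block formulations of $\K(F)$. This holds for minimum degree, nested dissection and every other ordering. Theorem \ref{maxcut} shows that bounded average degree is not enough.

\section{Time and space for the determinant of the completion}
\label{sec_time}

Let $\bar X$ be a partial matrix on $F$ with a positive definite completion, and let $\hat X$ be its completion of maximum determinant. The primal barrier of \cite{sv} is $-\ln\det\hat X$, and its gradient is $-\hat X^{-1}$. With $I_v=J_v\setminus\{v\}$, one has $\hat X^{-1}=LDL^T$, where $D$ is diagonal and $L$ is unit lower triangular with pattern $F$. Their entries are \cite[Algorithm 4.2]{adv13}
\begin{equation}
\label{completion}
L_{I_vv}=-\bar X_{I_vI_v}^{-1}\bar X_{I_vv},\qquad
D_{vv}^{-1}=\bar X_{vv}+\bar X_{vI_v}L_{I_vv}.
\end{equation}
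The segments supply a schedule for the Cholesky updates of \cite[Section 6.1]{sv}. No entries outside $F$ are needed.

\begin{thm}
\label{barrier}
For every ordering of $G$, the quantities $\ln\det\hat X$ and $\hat X^{-1}$ can be computed with $O(\beta T_3)$ arithmetic operations and $O(T_2)$ storage.
\end{thm}

\begin{proof}
Take $\epsilon=1$ and treat the segments one at a time. At the first vertex $t$ of a segment $P$, factor $\bar X_{I_tI_t}$ from scratch in $O(c_P^3)$ operations. To move from a vertex $v$ to its child $w$ in $P$, append the index $v$ to the current factor, and then delete the indices of $J_v\setminus I_w$ by Givens rotations. Appending or deleting one index takes $O(c_P^2)$ operations, and so does evaluating (\ref{completion}) from the factor.

Each index of the block is appended at most once and deleted at most once. So the segment takes $O(c_P^3)$ operations, and (\ref{mergecost}) bounds the total by $O(\beta T_3)$. Only one dense factor is held at a time, which takes $O(k^2)=O(T_2)$ storage. Finally, $\ln\det\hat X=-\sum_v\ln D_{vv}$, and multiplying out $LDL^T$ takes $O(T_3)$ operations.
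\end{proof}

For a planar graph ordered by generalized nested dissection, $T_3=O(n^{3/2})$ and $T_2=O(n\log n)$ \cite{lipton}. The $O(n^{5/2})$ estimate for the barrier in \cite{sv} therefore improves to $O(n^{3/2})$.

\section{Concluding Remarks}

We determined the cheapest block formulation of the cone of completable matrices on any chordal pattern. In the worst case its storage is the $5/4$ power of that of the Cholesky factor, and its factorization work is the $11/9$ power. For planar graphs, graphs of bounded degree and graphs that exclude a fixed subdivision, a simple merging rule loses only a constant factor under every ordering. The lower bounds concern exact descriptions of the feasible set by dense blocks. They are not lower bounds on the running time of arbitrary algorithms, and the upper bounds do not include the cost of solving the Newton system.

Several questions remain. For $p=2$ and $p=3$ the graphs $F_q$ have maximum degree $\Theta(q^{2p-2})$, so the worst loss for maximum degree $\Delta$ lies between the orders $\sqrt\Delta$ and $\Delta$. Where in this range is it? Does the exponent $5/4$ persist when homogeneous cones are allowed in place of symmetric ones, or when the formulation need only be approximate? We have also not compared the rule (\ref{rule}) experimentally with the merging heuristics now in use.

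\begin{thebibliography}{99}

\bibitem{adv10} M.~S. Andersen, J.~Dahl and L.~Vandenberghe. Implementation of nonsymmetric interior-point methods for linear optimization over sparse matrix cones. \emph{Math. Program. Comput.} 2, 2010.

\bibitem{adv13} M.~S. Andersen, J.~Dahl and L.~Vandenberghe. Logarithmic barriers for sparse matrix cones. \emph{Optim. Methods Softw.} 28, 2013. arXiv:1203.2742.

\bibitem{ashcraft} C.~Ashcraft and R.~Grimes. The influence of relaxed supernode partitions on the multifrontal method. \emph{ACM Trans. Math. Software} 15, 1989.

\bibitem{averkov} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019. arXiv:1806.08656.

\bibitem{bental} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{diestel} R.~Diestel. \emph{Graph Theory}, 5th edition. Springer, 2017.

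\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{faraut} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{fawzi19} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175, 2019.

\bibitem{fawzi21} H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Comm. Math. Phys.} 386, 2021.

\bibitem{fukuda} M.~Fukuda, M.~Kojima, K.~Murota and K.~Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: general framework. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{garstka} M.~Garstka, M.~Cannon and P.~Goulart. A clique graph based merging strategy for decomposable SDPs. arXiv:1911.05615, 2019.

\bibitem{goemans} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1995.

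\bibitem{gpt} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

\bibitem{grone} R.~Grone, C.~R. Johnson, E.~M. S\'a and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.} 58, 1984.

\bibitem{lipton} R.~J. Lipton, D.~J. Rose and R.~E. Tarjan. Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16, 1979.

\bibitem{liu} J.~W.~H. Liu. The role of elimination trees in sparse factorization. \emph{SIAM J. Matrix Anal. Appl.} 11, 1990.

\bibitem{nakata} K.~Nakata, K.~Fujisawa, M.~Fukuda, M.~Kojima and K.~Murota. Exploiting sparsity in semidefinite programming via matrix completion II: implementation and numerical results. \emph{Math. Program.} 95, 2003.

\bibitem{nisan} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49, 1994.

\bibitem{saunderson} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30, 2020.

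\bibitem{schafer} F.~Sch\"afer, M.~Katzfuss and H.~Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.} 43, 2021.

\bibitem{scheiderer} C.~Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM J. Appl. Algebra Geom.} 5, 2021. arXiv:2004.04196.

\bibitem{sleator} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.

\bibitem{sv} G.~Srijuntongsiri and S.~A. Vavasis. A fully sparse implementation of a primal-dual interior-point potential reduction method for semidefinite programming. arXiv:cs/0412009, 2004.

\bibitem{sun} Y.~Sun, M.~S. Andersen and L.~Vandenberghe. Decomposition in conic optimization with partially separable structure. \emph{SIAM J. Optim.} 24, 2014.

\bibitem{thomas} R.~Thomas and P.~Wollan. An improved linear edge bound for graph linkages. \emph{European J. Combin.} 26, 2005.

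\bibitem{zhang} R.~Y. Zhang. Complexity of chordal conversion for sparse semidefinite programs with small treewidth. arXiv:2306.15288, 2023.

\bibitem{zhanglavaei} R.~Y. Zhang and J.~Lavaei. Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. \emph{Math. Program.} 188, 2021.

\end{thebibliography}

\end{document}
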